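# The Size of Relative-Interior-Preserving Linear Reductions to the Assignment Problem, with Applications to the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dlask and Savchynskyy reduce the incomplete linear assignment problem to the linear assignment problem (LAP). Their reduction consists of linear maps of costs, primal solutions and dual solutions, and it preserves feasibility, optimality and the relative interior of the optimizers. We study how far it can be extended. We show that such a reduction exists for every rational linear program whose feasible set is bounded and contains a positive point. We then examine its size for the linear programming relaxation of the incomplete quadratic assignment problem. With one pairwise term, linear size suffices. With two or more terms, and $n$ labels allowed at every vertex, factorial size is necessary: a fixed graph $(\mathcal V,\mathcal E)$ without isolated vertices requires $n^{(2|\mathcal E|-|\mathcal V|+1-o(1))n}$ allowed pairs. This bound needs only an affine cost map and an affine dual map that preserves feasibility and reaches an optimum. The exponent is attained if the vertices and labels of the LAP may have multiplicities.

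## 1 Introduction

The *incomplete quadratic assignment problem* (IQAP) asks for a partial injective labeling of the vertices of a graph that minimizes a sum of unary and pairwise costs. For large instances, lower bounds are computed by *block-coordinate ascent* (BCA) in the dual of a linear programming (LP) relaxation [2, 3]. One block contains no pairwise terms and is an *incomplete linear assignment problem* (ILAP). The *relative-interior rule* [4] recommends choosing each block optimizer from the relative interior of the set of block optimizers.

Dlask and Savchynskyy [1] implement this rule for the ILAP block in two steps. They move an optimal dual solution of the *linear assignment problem* (LAP) to the relative interior in linear time, given an optimal assignment. They also reduce the ILAP to the LAP so that

- the allowed pairs of the LAP do not depend on the costs,
- costs, primal solutions and dual solutions are transformed linearly, and
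- feasibility, optimality and membership in the relative interior are preserved [1, Theorem 5].

A larger block would give BCA more ways to improve the bound. We therefore ask which other problems have a reduction with these properties, and how large the LAP must be.

**Related Work.** Every linear program reduces in polynomial time to two-commodity flow [5, 6], to three-way transportation [7] and to the local polytope relaxation [8]. Unlike the LAP, these targets are not totally unimodular. Linear maps that carry solutions between two linear programs in both directions appear in work on color refinement [9, 10].

The closest lower bounds concern projections alone, without a dual map. Fiorini and Pashkovich [11] prove exponential bounds for projections of uncapacitated single-source, single-sink flow polyhedra. Their model does not cover the LAP, which is itself one of their hard examples. Grochow [12] rules out small projections of faces of the assignment polytope by means of extension complexity. Neither approach applies to our smallest hard instances, because these *are* projections of polynomial-size flow and assignment polytopes (Remark 2).

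We borrow the following tools. Non-negative projections and node potentials derived from valid equations are used in [11]. The identity behind our general construction is a standard property of box splines [13]. Integrating the square of a polynomial that vanishes at all nodes is the classical way to bound the size of cubature formulas [14]. Our use of test polynomials was suggested by logarithmic vector fields of hyperplane arrangements [15]. Section 5.1 combines the reduction of [1] with the bipartite double cover [16].

**Contribution.** The *size* of a reduction is the number of allowed pairs in its target.

1. Every rational linear program whose feasible set is bounded and contains a positive point has a reduction with all the properties above (Theorem 1). This includes the entire IQAP relaxation.
2. The relaxation with one pairwise term has a reduction of linear size (Theorem 3). The method of [1] thus extends to a strictly larger block.
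3. With two or more pairwise terms and $n$ labels allowed at every vertex, the size is at least $n^{(1-o(1))n}$ (Corollary 1). For a fixed graph without isolated vertices, the lower bound is $n^{(2|\mathcal E|-|\mathcal V|+1-o(1))n}$, and a LAP with multiplicities attains this exponent (Theorem 4).

The lower bounds are unconditional. They concern reductions with affine cost and dual maps, and they are not bounds on running time.

**Structure of the Paper.** Section 2 defines reductions and relates them to retractions of polytopes. Section 3 gives the general construction and Section 4 the general lower bound. Section 5 applies both to the IQAP.

## 2 Reductions and Retractions

The problem to be reduced is the primal-dual pair

$$\min\{\theta^\top y\mid Ay=b,\ y\ge0\},\qquad \max\{b^\top\lambda\mid A^\top\lambda\le\theta\}.\tag{1}$$

Here $A$ has $r$ rows and has columns $a_j$, $j\in I$. The pair $(A,b)$ is fixed and the costs $\theta\in\mathbb R^I$ vary. **We assume throughout that the primal feasible set $P$ is bounded and contains a point $\bar y$ with all coordinates positive.** In particular, $b$ and all $a_j$ are non-zero.

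The target is given by a bipartite graph. Its nodes are *vertices* and *labels*, and its edges are the *allowed pairs*. With $N$ the incidence matrix, the target is

$$\min\{\theta'^\top f\mid Nf=c,\ f\ge0\},\qquad \max\{c^\top\pi\mid N^\top\pi\le\theta'\},\tag{2}$$

and $Q$ denotes its primal feasible set. For $c=\mathbf 1$ this is the LP formulation of the LAP. For positive integers $c$ it is a *LAP with multiplicities*, that is, a transportation problem.

A *reduction* consists of a LAP, possibly with multiplicities, and three linear maps $\theta\mapsto\theta'$, $f\mapsto y$ and $(\pi,\theta)\mapsto\lambda$. For every $\theta$, the last two must send

- (a) feasible solutions to feasible solutions with the same objective,
- (b) optimal solutions to optimal solutions,
- (c) the relative interior of the optimizers into the relative interior of the optimizers.

Our lower bounds assume much less. A *weak reduction* consists of a bipartite graph and affine maps $\theta\mapsto\theta'$ and $(\pi,\theta)\mapsto\lambda$ such that, for every $\theta$,

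- (i) $N^\top\pi\le\theta'$ implies $A^\top\lambda\le\theta$,
- (ii) at least one $\pi$ with $N^\top\pi\le\theta'$ is sent to an optimal $\lambda$.

Every reduction is a weak reduction.

A *retraction* consists of a bipartite graph, a real vector $c$, and affine maps $\rho\colon Q\to P$ and $\sigma\colon P\to Q$ with $\rho(\sigma(y))=y$. It is *strict* if there are distinct allowed pairs $e_j$, $j\in I$, with two properties: $\sigma(y)_{e_j}$ is a fixed positive multiple of $y_j$, and $\rho(f)_j=0$ implies $f_{e_j}=0$.

**Lemma 1.** *Let $Z=\{z\ge0\mid Bz=h\}$ be bounded and contain a positive point.*

*(a) Every affine function on $Z$ has the form $u^\top z$. If the function is non-negative, one can choose $u\ge0$.*

*(b) If $u^\top z$ is constant on $Z$, then $u=B^\top\lambda$, where $\lambda$ can be chosen linearly in $u$.*

*Proof.* Duality for $\max_Z\mathbf 1^\top z$ gives $\lambda_0$ with $B^\top\lambda_0\ge\mathbf 1$ and $h^\top\lambda_0>0$. So the constant $1$ agrees on $Z$ with a linear function that has positive coefficients. If $u^\top z\ge0$ on $Z$, duality gives $\lambda$ with $u-B^\top\lambda\ge0$ and $h^\top\lambda\ge0$. Then $u^\top z=(u-B^\top\lambda)^\top z+h^\top\lambda$, which proves (a). Part (b) holds because differences of points of $Z$ span $\ker B$. ∎

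We also use strict complementarity [17] in the following form. An optimal dual solution is in the relative interior of the optimizers if and only if its slack is positive at every $j$ for which all primal optimizers have $y_j=0$.

**Proposition 1.** *A strict retraction with positive integer $c$ yields a reduction with the same target.*

*Proof.* Since $\mathbf 1^\top f$ is a positive constant on $Q$, we can write $\rho(f)=Rf$. By Lemma 1 we can write $\sigma(y)=Sy$ with $S\ge0$. By strictness, row $e_j$ of $S$ can be taken to be a positive multiple of the $j$-th unit vector.

Define $\theta'=R^\top\theta$ and take $\rho$ as the primal map. It preserves the objective and $\rho(Q)=P$. Hence the optimal values agree, and $\rho$ maps the optimal face of $Q$ onto that of $P$. A linear map sends the relative interior of a convex set onto the relative interior of its image. This proves (a)–(c) for the primal.

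Let $u=\theta-S^\top(\theta'-N^\top\pi)$. For $y\in P$ we have $RSy=y$ and $NSy=c$, so $u^\top y=c^\top\pi$. By Lemma 1(b), there is $\lambda$, linear in $(\pi,\theta)$, with

$$\theta-A^\top\lambda=S^\top(\theta'-N^\top\pi),\qquad b^\top\lambda=c^\top\pi.\tag{3}$$

This gives (a) and (b) for the dual. For (c), let $\pi$ be in the relative interior of the optimizers, and suppose that all optimal $y$ have $y_j=0$. Then all optimal $f$ have $f_{e_j}=0$, so the slack of $\pi$ at $e_j$ is positive. By (3), so is the slack of $\lambda$ at $j$. ∎

**Proposition 2.** *A weak reduction yields a retraction on the same bipartite graph.*

*Proof.* Write $\theta'=R^\top\theta+\theta^0$. The slacks $\delta'=\theta'-N^\top\pi$ and $\delta=\theta-A^\top\lambda$ are affine functions of $(\pi,\theta)$. The system $\delta'\ge0$ is solvable and implies $\delta\ge0$. By the affine Farkas lemma, $\delta=S^\top\delta'+\delta^0$ identically, for some $S\ge0$ and $\delta^0\ge0$. For $\theta=0$ the positive point $\bar y$ is optimal, so every optimal $\lambda$ has $\delta=0$. Condition (ii) then forces $\delta^0=0$.

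For $y\in P$ and all $(\pi,\theta)$ we obtain

$$(y-\bar y)^\top\theta=(y-\bar y)^\top\delta=\big(S(y-\bar y)\big)^\top(R^\top\theta+\theta^0-N^\top\pi).$$

Comparing coefficients gives $RS(y-\bar y)=y-\bar y$ and $NS(y-\bar y)=0$. Put $c=NS\bar y$, $\sigma(y)=Sy$ and $\rho(f)=\bar y+R(f-S\bar y)$. Then $\sigma(P)\subseteq Q$ and $\rho(\sigma(y))=y$.

It remains to show $\rho(f)\in P$ for $f\in Q$. Given $\theta$, let $y^*$ be optimal and take $\pi$ from (ii). Then $(Sy^*)^\top\delta'=y^{*\top}\delta=0\le f^\top\delta'$. Since $Nf=NSy^*$, this reads

$$\theta^\top(\rho(f)-y^*)\ge-(f-Sy^*)^\top\theta^0 .$$

The point $y^*$ stays optimal when $\theta$ is multiplied by a large positive number, so $\theta^\top\rho(f)\ge\theta^\top y^*$. As this holds for every $\theta$, separation gives $\rho(f)\in P$. ∎

## 3 Reduction of a General Linear Program to the LAP

We construct a flow network on the lattice $\mathbb Z^r$ whose arcs are translates of the columns of $A$. Every flow then projects to a point of $P$. The difficulty is to spread a point of $P$ over the arcs linearly, and box splines provide the weights.

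For later use, we allow *derived variables*. These are additional coordinates, each constrained to equal $\sum_{j\in J}y_j$ for some non-empty $J\subseteq I$.

**Theorem 1.** *Let $A$ and $b$ be integral, let $A_1,\dots,A_r$ be the rows of $A$, and put*

$$M=\prod_{i=1}^r\big(\|A_i\|_1+|b_i|+4\big).$$

*The program (1), extended by $p\ge0$ derived variables, has*

*(a) a reduction to a LAP with multiplicities, of size at most $2|I|M+2p(|I|+1)$,*

*(b) a reduction to a LAP without multiplicities, in general of larger size.*

*Proof.* By Proposition 1, it suffices to construct strict retractions.

*Weights.* Let $w^\circ$ be the density of the sum of three independent uniform points of $[0,1]^r$. It is piecewise polynomial, continuously differentiable, and positive exactly on $(0,3)^r$. It satisfies $\sum_{x\in\mathbb Z^r}w^\circ(x+u)=1$ for every $u$. Put $a_0=b$ and define the commuting operators

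$$(T_jg)(x)=\int_0^1g(x-ta_j)\,dt,\qquad j\in I\cup\{0\}.$$

Let $w$ be the result of applying all of them to $w^\circ$, and let $w_j$ be the result of applying all but $T_j$. Since $w=T_jw_j$,

$$a_j^\top\nabla w(x)=w_j(x)-w_j(x-a_j).\tag{4}$$

Moreover, $w_j\ge0$, $w_j(\mathbf 1)>0$ and $\sum_{x\in\mathbb Z^r}w_j(x)=1$. At lattice points $w_j$ is rational, being a sum of integrals of rational polynomials over rational polytopes. Its support lies in $[0,3]^r+\sum_{i\in I\cup\{0\}}[0,a_i]$, which contains at most $M$ lattice points.

*Network.* For every $j\in I$ and $x\in\mathbb Z^r$ with $w_j(x)>0$, create an arc of *type* $j$ from $x$ to $x+a_j$. Prescribe the net outflow at $x$ to be

$$h(x)=w_0(x)-w_0(x-b).$$

Let $\sigma(y)$ send $w_j(x)y_j$ along the arc of type $j$ leaving $x$. By (4), its net outflow at $x$ is

$$\sum_{j\in I}y_j\,a_j^\top\nabla w(x)=b^\top\nabla w(x)=h(x),$$

so $\sigma(y)$ is feasible. For a feasible flow $f$, let $\rho(f)_j$ be the total flow on arcs of type $j$. Then

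$$A\rho(f)=\sum_ef_e\,\big(\mathrm{head}(e)-\mathrm{tail}(e)\big)=-\sum_xh(x)\,x=b\sum_xw_0(x)=b.\tag{5}$$

Thus $\rho(f)\in P$, and $\rho(\sigma(y))=y$ because the weights $w_j$ sum to one. The arcs leaving $\mathbf 1$ witness strictness.

*Derived variables.* Choose a rational $\varepsilon>0$ with $p\varepsilon<\min_jw_j(\mathbf 1)$. For a derived variable with set $J$, add a node with zero net outflow and an untyped arc from $\mathbf 1$ to it. For each $j\in J$, add an arc of type $j$ from the new node to $\mathbf 1+a_j$. Let $\sigma$ divert $\varepsilon y_j$ through the new node, away from the original arc of type $j$ leaving $\mathbf 1$.

Equation (5) remains valid if the new node is given the position $\mathbf 1$. We let $\rho$ compute the derived variable as $\sum_{j\in J}\rho(f)_j$. The untyped arc carries $\varepsilon\sum_{j\in J}y_j$ under $\sigma$, and its flow is zero whenever all arcs with types in $J$ have zero flow. So it witnesses strictness. There are now at most $|I|M+p(|I|+1)$ arcs.

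*Bipartite form.* We use a standard transformation [18]. Choose a rational $K$ larger than all values $\sigma(y)_e$, $y\in P$. Each arc $e$ becomes a vertex of multiplicity $K$ whose allowed labels are its head and its tail. These two pairs carry $f_e$ and $K-f_e$. Each non-isolated node $x$ becomes a label of multiplicity $K\cdot\mathrm{outdeg}(x)-h(x)$. This number is positive, because $\sigma(\bar y)$ gives a positive value to every pair. Scaling all multiplicities to integers proves (a).

For (b), replace each vertex and label by as many copies as its multiplicity. Let $\sigma$ spread the value of a pair evenly over its copies, and let $\rho$ first sum the copies. The retraction remains strict. ∎

## 4 A Lower Bound on the Size

Call a variable $j$ *irredundant* if $Ay=b$ has a solution whose only negative coordinate is $y_j$. The segment from $\bar y$ to that solution then contains a point of $P$ whose only zero coordinate is $y_j$.

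Fix a set $C\subsetneq I$ such that all variables outside $C$ are irredundant, and let

$$\Xi=\{\xi\in\mathbb R^r\mid a_j^\top\xi=0\text{ for all }j\in C\}.$$

We regard each column $a_j$ as a linear form on $\Xi$, that is, as a point of the dual space $\Xi^*$. The lower bound requires an auxiliary lemma. It says that every retraction resembles the one in Section 3: its pairs can be drawn as segments parallel to the columns.

**Lemma 2.** *For every retraction there are sets $\mathcal A_j$ of allowed pairs and probability measures $\omega_j$ on $\Xi^*$, $j\notin C$, such that*

*(a) $\omega_j$ is a mixture, with positive weights, of uniform measures on $|\mathcal A_j|$ segments, each a translate of a positive multiple of $[0,a_j]$,*

*(b) there is a linear map $g\mapsto\xi_g$ from polynomials on $\Xi^*$ to $\Xi$ with*

$$a_j(\xi_g)=\int\partial_{a_j}g\;d\omega_j\qquad\text{for all }j\notin C,$$

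*where $\partial_{a_j}$ is the derivative along $a_j$.*

*Proof.* Write $\sigma(y)=Sy$ with $S\ge0$, and delete the pairs whose row of $S$ is zero. This leaves a retraction in which $Q$ has the positive point $S\bar y$. By Lemma 1, $\rho(f)=Rf$ with $R\ge0$.

For $j\notin C$, put $\mathcal A_j=\{e\mid R_{je}>0\}$. On $P$ we have $y_j=\sum_eR_{je}(Sy)_e$. Evaluating this at a point whose only zero coordinate is $y_j$ shows that

$$S_{ei}=0\qquad\text{for }e\in\mathcal A_j,\ i\ne j.\tag{6}$$

Hence $S_{ej}>0$ for $e\in\mathcal A_j$, and the sets $\mathcal A_j$ are disjoint. Evaluating at $\bar y$ gives $\sum_{e\in\mathcal A_j}R_{je}S_{ej}=1$.

For $\xi\in\Xi$, the function $f\mapsto\xi^\top ARf$ equals $\xi^\top b$ on $Q$. By Lemma 1(b), $R^\top A^\top\xi=N^\top\pi(\xi)$ with $\pi(\xi)$ linear in $\xi$. Define points of $\Xi^*$ by $p_v=-\pi(\cdot)_v$ for vertices and $p_\ell=\pi(\cdot)_\ell$ for labels. For a pair $e=\{v,\ell\}$,

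$$p_\ell-p_v=\begin{cases}R_{je}\,a_j&\text{if }e\in\mathcal A_j,\\0&\text{if $e$ is in no }\mathcal A_j.\end{cases}\tag{7}$$

Let $\omega_j$ give weight $R_{je}S_{ej}$ to the segment $[p_v,p_\ell]$ of each $e\in\mathcal A_j$. This proves (a).

Given $g$, put $\pi_v=-g(p_v)$ and $\pi_\ell=g(p_\ell)$. The vector $u=S^\top N^\top\pi$ satisfies $u^\top y=c^\top\pi$ on $P$. So $u=A^\top\xi_g$ with $\xi_g$ linear in $g$. Its coordinates are

$$u_j=\sum_{e=\{v,\ell\}}S_{ej}\,\big(g(p_\ell)-g(p_v)\big).$$

By (6) and (7), $u_j=0$ for $j\in C$, so $\xi_g\in\Xi$. For $j\notin C$ only the pairs in $\mathcal A_j$ contribute, and the fundamental theorem of calculus gives (b). ∎

**Theorem 2.** *Let $q\ge3$, and let $x_1,\dots,x_m,\eta$ be linearly independent linear forms on $\Xi$. Suppose that for all $k\in\{1,\dots,m\}$ and $t\in\{1,\dots,q\}$ some column of $A$ equals $x_k+t\eta$ on $\Xi$. Then every retraction, and hence every weak reduction, has size at least*

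$$\left\lfloor\frac{q-1}2\right\rfloor^{m-1}.$$

*Proof.* The columns in question are non-zero on $\Xi$, so they lie outside $C$. Let $\mathcal A_{k,t}$ and $\omega_{k,t}$ be their sets and measures from Lemma 2. Extend $x_1,\dots,x_m,\eta$ to a basis of $\Xi^*$, and let $X_1,\dots,X_m,H$ be the corresponding coordinate functions. Define the linear functionals $\Lambda_k(g)=x_k(\xi_g)$ and $\Lambda(g)=\eta(\xi_g)$. Lemma 2(b) becomes

$$\int\Big(\frac{\partial g}{\partial X_k}+t\frac{\partial g}{\partial H}\Big)\,d\omega_{k,t}=\Lambda_k(g)+t\Lambda(g).\tag{8}$$

We first show that the measures share many moments. Fix $k$, a monomial $\chi$ in the variables $X_i$ with $i\ne k$, and an integer $1\le d\le q-2$. The integrand in (8) vanishes for $g=\chi\cdot(H-tX_k)^d$. Therefore the polynomial

$$\tau\mapsto(\Lambda_k+\tau\Lambda)\big(\chi\cdot(H-\tau X_k)^d\big)$$

has the roots $1,\dots,q$. Its degree is at most $d+1<q$, so it is zero. Its coefficients at $\tau^{d+1}$ and $\tau^d$ give

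$$\Lambda(\chi X_k^d)=0,\qquad \Lambda_k(\chi X_k^d)=d\,\Lambda(H\chi X_k^{d-1}).$$

Inserting $g=\chi X_k^d$ in (8) now yields $\int\chi X_k^{d-1}\,d\omega_{k,t}=\Lambda(H\chi X_k^{d-1})$. By linearity,

$$\int\psi\,d\omega_{k,t}=\Lambda(H\psi)\tag{9}$$

for every polynomial $\psi(X_1,\dots,X_m)$ of degree at most $q-3$ in each variable. The right-hand side depends on neither $k$ nor $t$.

Let $D=\lfloor(q-3)/2\rfloor$, and let $\Pi$ be the space of polynomials in $X_1,\dots,X_m$ of degree at most $D$ in each variable. Apply (9) to $\psi^2$ with $\psi\in\Pi$. It shows that if $\psi$ vanishes on the support of one measure $\omega_{k,t}$, then it vanishes on all their supports. Let $\Pi_0\subseteq\Pi$ be the set of such polynomials.

A polynomial $\psi\in\Pi_0$ vanishes on the segments of $\omega_{k,1}$, and so does its derivative along them, which is $\partial\psi/\partial X_k$. Thus $\Pi_0$ is closed under all partial derivatives. It contains no non-zero constant, and hence $\Pi_0=\{0\}$.

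Finally, consider the polynomials in $\Pi$ that do not involve $X_1$. They form a space of dimension $(D+1)^{m-1}$, and each is constant on every segment of $\omega_{1,1}$. Since $\Pi_0=\{0\}$, each is determined by these $|\mathcal A_{1,1}|$ constants. Therefore $|\mathcal A_{1,1}|\ge(D+1)^{m-1}$. The claim for weak reductions follows from Proposition 2. ∎

**Example 1 (One budget constraint).** Let $m,q\ge3$. Each of $m$ vertices chooses among its own $q$ labels, which have weights $1,\dots,q$, subject to a budget:

$$\sum_ty_{k,t}=1\quad(k=1,\dots,m),\qquad\sum_{k,t}t\,y_{k,t}+s=m+q,\qquad y,s\ge0.$$

All variables are irredundant, so we take $C=\emptyset$. The column of $y_{k,t}$ is $x_k+t\eta$, where $x_k$ and $\eta$ are the dual variables. The least size of a reduction to a LAP with multiplicities therefore lies between $\lfloor(q-1)/2\rfloor^{m-1}$ and $O(m^2q^3)(q+5)^m$. It is exponential already for $q=5$.

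## 5 The Incomplete QAP and Its LP Relaxation

We follow the notation of [1]. The graph $(\mathcal V,\mathcal E)$ has one edge per pairwise term, and $\mathcal N_v$ is the set of neighbors of $v$. The label set $\mathcal L$ contains the dummy label $\#$. Vertex $v$ has allowed labels $\mathcal L_v\ni\#$, and $\mathcal V_\ell=\{v\mid\ell\in\mathcal L_v\}$. With slack variables $s_\ell$, the relaxation has non-negative variables and the following constraints, each written next to its dual variable:

$$\begin{aligned}
\sum_{\ell\in\mathcal L_v}\mu_v(\ell)&=1&&\alpha_v&&(v\in\mathcal V),\\
\sum_{k\in\mathcal L_u}\mu_{uv}(k,\ell)-\mu_v(\ell)&=0&&\phi_{v\to u}(\ell)&&(v\in\mathcal V,\ u\in\mathcal N_v,\ \ell\in\mathcal L_v),\\
\sum_{v\in\mathcal V_\ell}\mu_v(\ell)+s_\ell&=1&&\beta_\ell&&(\ell\in\mathcal L\setminus\{\#\}).
\end{aligned}\tag{10}$$

Put $\beta_\#=0$. The columns of $\mu_v(\ell)$, $\mu_{uv}(k,\ell)$ and $s_\ell$ are the linear forms

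$$\alpha_v+\beta_\ell-\sum_{u\in\mathcal N_v}\phi_{v\to u}(\ell),\qquad\phi_{u\to v}(k)+\phi_{v\to u}(\ell),\qquad\beta_\ell.\tag{11}$$

The feasible set is bounded. To obtain a positive point, give every non-dummy label a small mass and put $\mu_{uv}(k,\ell)=\mu_u(k)\mu_v(\ell)$.

**Remark 1.** In the IQAP the variables $s_\ell$ have zero cost, whereas (1) allows any costs. This does not affect the lower bounds. A cost $\tau_\ell$ on $s_\ell$ is removed by subtracting $\tau_\ell$ from every $\theta_v(\ell)$ and afterwards adding it to $\beta_\ell$, and both steps are linear.

### 5.1 One Pairwise Term

**Theorem 3.** *If $\mathcal E=\{uv\}$, then (10) has a reduction to a LAP without multiplicities, of size $O(|\mathcal L|+\sum_{z\in\mathcal V}|\mathcal L_z|+|\mathcal L_u||\mathcal L_v|)$. The LAP and all three maps can be computed in linear time.*

*Proof.* We first build a graph $G$, which need not be bipartite. Its nodes are

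- $w$ for $w\in\mathcal V\setminus\{u,v\}$, and $\ell$ for $\ell\in\mathcal L\setminus\{\#\}$, called *plain*,
- $z'$ for $z\in\mathcal V$, and $\ell'$ for $\ell\in\mathcal L\setminus\{\#\}$, called *primed*,
- $z_\ell$ and $\bar z_\ell$ for $z\in\{u,v\}$ and $\ell\in\mathcal L_z$.

Let $\nu(z,\ell)=\ell'$ for $\ell\ne\#$ and $\nu(z,\#)=z'$. The table lists the edges of $G$ and the values that a point of $P$ gives them.

| type | edge | range | value |
|---|---|---|---|
| 1* | $\{w,\nu(w,\ell)\}$ | $w\notin\{u,v\},\ \ell\in\mathcal L_w$ | $\mu_w(\ell)$ |
| 2 | $\{\ell,z'\}$ | $z\in\mathcal V,\ \ell\in\mathcal L_z\setminus\{\#\}$ | $\mu_z(\ell)$ |
| 3* | $\{\ell,\ell'\}$ | $\ell\ne\#$ | $s_\ell$ |
| 4* | $\{z_\ell,\nu(z,\ell)\}$ | $z\in\{u,v\},\ \ell\in\mathcal L_z$ | $\mu_z(\ell)$ |
| 5 | $\{z_\ell,\bar z_\ell\}$ | $z\in\{u,v\},\ \ell\in\mathcal L_z$ | $\sum_{k\ne\ell}\mu_z(k)$ |
| 6* | $\{\bar u_k,\bar v_\ell\}$ | $k\in\mathcal L_u,\ \ell\in\mathcal L_v$ | $\mu_{uv}(k,\ell)$ |

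By (10), the values sum to one at every node. Each variable of (10) appears on exactly one starred edge.

Conversely, take any non-negative edge values that sum to one at every node, and read the variables from the starred edges. The nodes $w$ and $\ell'$ give the constraints of $\alpha_w$ and $\beta_\ell$. The nodes $z_\ell$ and $\bar z_\ell$ together give those of $\phi$, so $\sum_k\mu_u(k)=\sum_\ell\mu_v(\ell)$.

Every edge at a plain node leads to a primed node, and the remaining edges at primed nodes are those of type 4. There are two more primed nodes than plain ones. Hence the edges of type 4 have total value two, and both sums above equal one. The variables thus satisfy (10).

The LAP has one vertex and one label for each node of $G$. Each edge $\{x,x'\}$ of $G$ gives the two allowed pairs $(x,x')$ and $(x',x)$. Let $\sigma$ give both pairs the value of the edge. Let $\rho$ average the two pairs and read the starred edges. This is a strict retraction, so Proposition 1 applies.

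The cost map puts half the cost of each variable on each of the two pairs of its starred edge, and zero elsewhere. For the dual map, let $p(x)$ be the sum of the two LAP dual variables of node $x$, and put

$$\begin{gathered}
\alpha_w=p(w)+p(w'),\qquad\beta_\ell=p(\ell)+p(\ell'),\qquad\phi_{u\to v}(k)=p(\bar u_k),\qquad\phi_{v\to u}(\ell)=p(\bar v_\ell),\\
\alpha_z=p(z')+\sum_{\ell\in\mathcal L_z}\big(p(z_\ell)+p(\bar z_\ell)\big)\qquad(z\in\{u,v\}).
\end{gathered}$$

The table defines $S$, and $RS$ is the identity matrix. The first equation of (3) therefore asks that each form in (11) equal the sum of $p(x)+p(x')$ over the edges whose value contains its variable. The displayed formulas satisfy this, and the second equation of (3) follows by multiplying the first by $\bar y$. ∎

In an arbitrary IQAP instance, fix the $\phi$ variables of all edges except $uv$. What remains is a problem covered by Theorem 3. One LAP solve followed by [1, Algorithm 1] thus yields a relative-interior optimizer for the block $(\alpha,\beta,\phi_{u\to v},\phi_{v\to u})$.

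### 5.2 Two or More Pairwise Terms

From now on, $\mathcal L_v=\mathcal L$ for all $v$, and $n=|\mathcal L\setminus\{\#\}|$.

**Theorem 4.** *Fix a graph $(\mathcal V,\mathcal E)$ with at least two edges and no isolated vertex, and let $\kappa=2|\mathcal E|-|\mathcal V|+1$. As $n\to\infty$,*

*(a) every retraction, and hence every weak reduction, of (10) has size at least $n^{\kappa n}/(\log n)^{O(n)}$,*

*(b) there is a reduction of (10) to a LAP with multiplicities, of size at most $n^{\kappa n}2^{O(n)}$.*

*Proof.* We begin with (b). For each $v$, choose one incident edge and express $\mu_v(\ell)$ as its marginal. The unary variables become derived variables, and $O(n^2)$ other variables remain. The remaining constraints are

- $(2|\mathcal E|-|\mathcal V|)(n+1)$ equalities between marginals, each of norm $O(n)$,
- $n$ label constraints, each of norm $O(n)$,
- $|\mathcal V|$ normalizations, each of norm $O(n^2)$.

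So $M\le(O(n))^{\kappa n+O(1)}$, and Theorem 1 gives a strict retraction of the stated size. Proposition 1 turns it into a reduction of (10).

For (a), we use $o(n)$ labels to create an arithmetic progression of linear forms and then apply Theorem 2.

*Irredundant variables.* Let $n\ge3$. Giving label $\ell$ to two vertices and $\#$ to all others solves the equations (10) with $s_\ell$ as the only negative coordinate.

For $\mu_{uv}(k,\ell)$, choose distinct non-dummy labels $k^*\ne k$ and $\ell^*\ne\ell$. Give them to $u$ and $v$, and give $\#$ to the other vertices. Now subtract one from $\mu_{uv}(k,\ell)$ and $\mu_{uv}(k^*,\ell^*)$, and add one to $\mu_{uv}(k,\ell^*)$ and $\mu_{uv}(k^*,\ell)$. The marginals do not change, and only $\mu_{uv}(k,\ell)$ is negative. Thus all slack and pairwise variables are irredundant.

*The set $C$.* Let $q=\lfloor n/\log n\rfloor$. Let $\Gamma$ be the set of maps $\gamma$ that choose a neighbor $\gamma(v)$ of every vertex $v$. Its size does not depend on $n$. Call $|\Gamma|(2q+1)$ non-dummy labels *special*, and name them $(\gamma,t)$ with $\gamma\in\Gamma$ and $t\in\{-q,\dots,q\}$. Call the other non-dummy labels *ordinary*. For each directed edge $v\to u$, put

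$$z_{v\to u}(\gamma,t)=\begin{cases}t&\text{if }\gamma(v)=u,\\0&\text{otherwise.}\end{cases}$$

Let $o_{uv}=1$ for one edge and $o_{uv}=0$ for all others. Both values occur, since $|\mathcal E|\ge2$. Let $C$ consist of all unary variables and of those $\mu_{uv}(k,\ell)$ for which $k$ and $\ell$ are special and

$$z_{u\to v}(k)+z_{v\to u}(\ell)=o_{uv}.$$

The space $\Xi$ consists of the vectors $(\alpha,\beta,\phi)$ at which the forms (11) of these variables vanish.

*An arithmetic progression.* All identities in this step hold on $\Xi$. Let $-q<t\le q$. There is a special label $k$ with $z_{u\to v}(k)=o_{uv}-t$. Every special $\ell$ with $z_{v\to u}(\ell)=t$ then satisfies $\phi_{v\to u}(\ell)=-\phi_{u\to v}(k)$. Denote this common value by $F_{v\to u}(t)$.

Subtracting the unary equations of $v$ at the labels $(\gamma,t)$ and $(\gamma,0)$ gives

$$F_{v\to\gamma(v)}(t)-F_{v\to\gamma(v)}(0)=\beta_{(\gamma,t)}-\beta_{(\gamma,0)}.$$

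The right-hand side does not depend on $v$. Any two directed edges with different tails are chosen by a common $\gamma$. Consequently,

$$F(t)=F_{v\to u}(t)-F_{v\to u}(0)$$

is the same for all directed edges.

The pairwise equations give $F(t)+F(o_{uv}-t)=F(o_{uv})$ whenever both arguments lie in $(-q,q]$. For $0\le t<q$, an edge with $o_{uv}=0$ yields $F(-t)=-F(t)$. The edge with $o_{uv}=1$ yields $F(t+1)+F(-t)=F(1)$. Hence

$$F(t)=t\eta\quad\text{for }0\le t\le q,\qquad\text{where }\eta=F(1).\tag{12}$$

The form $\eta$ is not zero. Indeed, extend $z$ by zero to the non-special labels and put

$$\phi_{v\to u}(\ell)=z_{v\to u}(\ell)-\tfrac12o_{uv},\qquad\alpha_v=-\tfrac12\sum_{u\in\mathcal N_v}o_{uv},\qquad\beta_{(\gamma,t)}=t,$$

with $\beta_\ell=0$ for ordinary $\ell$. This vector lies in $\Xi$ and has $\eta=1$.

*Independent forms.* Let $Z$ be the space of vectors $\zeta$, indexed by directed edges, for which $\sum_{u\in\mathcal N_v}\zeta_{v\to u}$ is the same for all $v$. Its dimension is $2|\mathcal E|-(|\mathcal V|-1)=\kappa$. Choose a set $B$ of $\kappa$ directed edges whose coordinates are linearly independent on $Z$. For ordinary $\ell$ and $v\to u$ in $B$, define

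$$x_{\ell,v\to u}=\phi_{v\to u}(\ell)+F_{u\to v}(0).$$

Given an ordinary $\ell$ and $\zeta\in Z$, put $\phi_{v\to u}(\ell)=\zeta_{v\to u}$ for all directed edges, let $\beta_\ell$ be the common sum, and set all other coordinates to zero. This vector lies in $\Xi$. On sums of such vectors, $\eta$ and all $F_{u\to v}(0)$ vanish, while the forms $x_{\ell,v\to u}$ take arbitrary values. As $\eta\ne0$, these forms and $\eta$ are linearly independent.

For $1\le t\le q$, take a special $k$ with $z_{u\to v}(k)=t$. By (11) and (12), the column of $\mu_{uv}(k,\ell)$ equals $x_{\ell,v\to u}+t\eta$ on $\Xi$. Theorem 2 therefore applies with $m=\kappa\big(n-|\Gamma|(2q+1)\big)$. The logarithm of its bound is

$$\kappa n\Big(1-O\Big(\frac1{\log n}\Big)\Big)\big(\log n-\log\log n-O(1)\big)=\kappa n\log n-O(n\log\log n).\qquad∎$$

For example, two disjoint edges have $\kappa=1$, two adjacent edges have $\kappa=2$, and a triangle has $\kappa=4$.

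**Corollary 1.** *For every graph with at least two edges and $\mathcal L_v=\mathcal L$ for all $v$, every weak reduction of (10) has size at least $n^{(1-o(1))n}$. The $o(1)$ term does not depend on the graph.*

*Proof.* Take the retraction from Proposition 2, and let $U$ be the set of endpoints of two edges. Requiring $\mu_w(\#)=1$ for all $w\notin U$ defines a face of $P$. This face is affinely isomorphic to the feasible set of (10) for the subgraph induced by $U$. Its preimage under $\rho$ is a face of $Q$, and so is obtained by deleting allowed pairs. The induced subgraph thus has a retraction of no larger size. It has at most four vertices, none of them isolated, and $\kappa\ge1$. Theorem 4(a) finishes the proof. ∎

**Remark 2.** For a fixed forest, the factorial size is caused entirely by the dual map. Without the label constraints, the feasible set is then the convex hull of the $(n+1)^{|\mathcal V|}$ labelings [19]. At most $|\mathcal V|$ label constraints are tight at any point of $P$. Each extreme point of $P$ is therefore determined by its tight label constraints and a face of that hull of dimension at most $|\mathcal V|$. Such a face is determined by at most $|\mathcal V|+1$ labelings, so $P$ has $n^{O(1)}$ extreme points.

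It follows that $P$ is a linear image of a simplex of polynomial dimension. A simplex is, up to affine isomorphism, the feasible set of a LAP of linear size: apply the reduction of [1] to an ILAP with one vertex. Linear cost and primal maps with properties (a)–(c) thus exist at polynomial size.

## 6 Conclusion

Reductions of the kind introduced in [1] exist for all rational linear programs with a bounded feasible set containing a positive point, so only their size limits them. For the IQAP relaxation with all labels allowed, one pairwise term can join the assignment block at linear size, while a second term forces factorial size.

Two questions remain open. Our upper bound counts the pairs of a LAP with multiplicities, and we do not know whether a LAP without multiplicities attains the same exponent. Our lower bounds use the fact that the cost and dual maps are affine. Maps that may also take minima, as message passing does, are not covered and could be a way to handle larger blocks with LAP solvers.
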